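# Ellipsoidal Barriers Lose a Sharp Factor 2N−1 for Linear Systems with Symmetric Constraints, with Application to Adaptive Euler-Lagrange Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the feasible region is lost when state and input constraints are enforced by an ellipsoidal barrier. Consider a linear time-varying system with $N$ states, continuous data, and compact convex constraints symmetric about the origin. If its feasible sets have interior, one tube of ellipsoids, invariant under an admissible linear feedback, contains at every time the feasible set shrunk by $2N-1$. This constant is optimal. The result is applied to Euler-Lagrange (E-L) systems with $n$ degrees of freedom, known inertia and linearly parameterized unknown forces. Suppose that the reference, and the torque not accounted for by a linear design model, use at most a fraction $\eta<1$ of the limits. A saturated adaptive controller based on a Barrier Lyapunov Function (BLF) then meets all constraints and tracks asymptotically from the feasible set shrunk by any factor above $(4n-1)\chi(1+\eta)/(1-\eta)$, where $\chi\ge1$ measures the inertia mismatch of the model. For $\eta=0$ and $\chi=1$, no origin-centered ellipsoidal barrier can guarantee a factor below $4n-1$.

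## I. Introduction

A controller for a mechanical system must respect limits on position, speed and torque together. Whether this is possible depends on the initial state. Optimization over trajectories can in principle exploit every feasible initial state, but it needs a model and substantial computation. Explicit feedback laws are cheaper and certify a smaller region. To choose between the two, a designer needs to know how much smaller that region must be.

State constraints are commonly enforced through invariant sets [1], energy-based barriers [2] or BLFs [3]. Ellipsoids are a popular choice because they are described by linear matrix inequalities [4], [5], [6], and they extend to tubes around a moving reference [7].

Input saturation can be handled by an auxiliary error [8] or by conditioning the controller state [9]. For E-L systems with both kinds of constraint, [10] constructs barrier functions from a known model. Ghosh and Bhasin [11] combine a BLF, saturation and adaptation, and assert that the existence of a feasible policy suffices for small initial errors. Their proof does not use that feasibility assumption. It also updates two gains independently although their sum is defined to be the inverse inertia, so their theorem is not used here. Later designs give checkable sufficient conditions [12], [13]. The question raised by [11] remains: what does the mere existence of a feasible policy imply about a barrier design?

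John's theorem [14] approximates a symmetric convex set by an ellipsoid within $\sqrt N$, but does not preserve invariance. In its usual application to dynamics, the factor is paid in the growth rate [15]. The closest earlier result concerns an unforced time-invariant system and one initial state. The notes to [4, Ch. 6] describe an example of Feron in which the ellipsoidal bound on an impulse response is too large by a factor tending to $2N-1$, and conjecture that this is the worst case. That special case is closely tied to classical bounds on peak gain by Hankel singular values [16], [17], and no priority is claimed for it.

The main contribution of this paper is that $2N-1$ is the exact worst-case loss for linear systems with symmetric convex constraints. The comparison is with arbitrary control policies. It holds for all initial states and all initial times at once, and the dynamics and constraints may vary in time (Theorem 1). To our knowledge, no bound depending only on the dimension was known for this problem. Under the torque-reserve assumption stated below, it yields an adaptive BLF controller for E-L systems that covers a guaranteed fraction of the feasible set (Theorem 2). Mass-spring-damper systems show that the constant is sharp (Theorem 3).

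## II. Problem Formulation

Throughout, $\|\cdot\|$ is the Euclidean or induced norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\cdot\|_2$ the $L^2$ norm in time. A *body* is a compact convex set with nonempty interior that is symmetric about the origin. The polar of a body $X$ is $X^\circ$.

For $Q\succeq0$, let $\mathcal E(Q)=\{Q^{1/2}z:\|z\|\le1\}$. Then $x\in\mathcal E(Q)$ if and only if $xx^T\preceq Q$. Also, $\mathcal E(Q)\subset X$ if and only if $c^TQc\le1$ for all $c\in X^\circ$. John's theorem states that every body $X\subset\mathbb R^N$ admits $Q$ with $X\subset\mathcal E(Q)\subset\sqrt N X$.

### A. Problem Statement

Consider the E-L system
$$M(q)\ddot q+V_m(q,\dot q)\dot q+G_r(q)+F_d(\dot q)=\tau,\qquad q,\tau\in\mathbb R^n, \tag{1}$$
with unknown Coriolis, gravity and friction terms.

**Property 1.** The inertia $M$ is known, continuously differentiable, symmetric and positive definite.

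**Property 2.** $V_m\dot q+G_r+F_d=Y(q,\dot q)\theta$, where $Y$ is known and locally Lipschitz, and $\theta\in\Theta\subset\mathbb R^m$ is an unknown constant.

**Constraint on plant state:** $(q,\dot q)\in\Omega_q:=\{\|q\|<\beta_1,\ \|\dot q\|<\beta_2\}$.

**Constraint on control input:** $\tau\in\Omega_\tau:=\{\|\tau\|\le\tau_{\max}\}$.

**Assumption 1.** The reference $q_d$ is known and $C^2$, with $\ddot q_d$ bounded. For a known $\eta\in[0,1)$, $\|q_d\|\le\eta\beta_1$ and $\|\dot q_d\|\le\eta\beta_2$.

Put $e=q-q_d$ and $x=(e,\dot e)$. The designer chooses a linear model $\ddot e=A_0(t)x+M_0(t)^{-1}u$. Here $A_0$ and $M_0$ are bounded and uniformly continuous, and $M_0^{-1}$ is bounded. One may take $A_0=0$, or linearize a nominal plant along $q_d$. Define the residual torque
$$f=Y(q,\dot q)\theta+M(q)\big(\ddot q_d+A_0x\big).$$
Then (1) is exactly
$$\dot x=Ax+Bu,\quad A=\begin{bmatrix}[\,0\ \ I\,]\\ A_0\end{bmatrix},\quad B=\begin{bmatrix}0\\ M_0^{-1}\end{bmatrix},\quad u=M_0M^{-1}(\tau-f). \tag{2}$$

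**Assumption 2.** For all $t\ge0$, $\theta\in\Theta$ and $(q,\dot q)\in\Omega_q$,
$$\|f\|\le\eta\tau_{\max},\qquad \|MM_0^{-1}\|\le1,\qquad \|M_0M^{-1}\|\le\chi .$$

*Remark 1:* The last two inequalities hold for some $\chi\ge1$ after scaling $M_0$. The first is a real restriction, and Section IV shows what can happen without it. The linear forces represented by $A_0$ may be arbitrarily larger than $\tau_{\max}$.

Let $\mathcal F(t)$ be the set of errors at time $t$ from which, for some $\theta\in\Theta$, some measurable torque meets both constraints forever. This torque may depend on $\theta$ and on the whole reference. Thus $\mathcal F(0)$ contains every initial error that satisfies the feasibility assumption of [11].

The control objective is a single BLF controller that meets the original constraints and achieves $x(t)\to0$ for every $\theta\in\Theta$, every $t_0\ge0$ and every $x(t_0)\in\rho^{-1}\mathcal F(t_0)$, with $\rho$ as small as possible.

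## III. Proposed Methodology

### A. Construction of the Barrier Tube

The construction rests on a time-varying counterpart of the gain bounds in [16], [17].

**Lemma 1.** Let $F(t)\in\mathbb R^{N\times N}$, $L(t)$ and $E(t)$ be piecewise continuous matrices on $[0,T]$ with
$$D:=F+F^T\succeq L^TL+EE^T .$$
Let $\Phi$ be the transition matrix of $\dot\xi=F\xi$. For nonnegative $\omega\in L^2[0,T]$, put
$$(\mathcal T\omega)(t)=\int_t^T\|L(t)\Phi(t,s)E(s)\|_F\,\omega(s)\,ds .$$
Then
$$\|\mathcal T\omega\|_2\le(2N-1)\|\omega\|_2,\qquad \int_0^T\|L(t)\Phi(t,T)\|_F^2\,dt\le N .$$

*Proof.* Since $D\succeq0$, the singular values of $\Phi=\Phi(t,s)$ lie in $(0,1]$ for $t\le s$. Write the polar decompositions $\Phi=\Sigma_1O=O\Sigma_2$, with $O$ orthogonal, and set
$$\delta=\det\Phi,\qquad \psi=\operatorname{tr}\Sigma_1-\delta .$$
The determinant is positive and equals the product of the singular values. Hence $\Sigma_i\succeq\delta I$ and $\psi\ge0$. Also $\psi(t,t)=N-1$.

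On invertible matrices, the differential of $\operatorname{tr}\Sigma_1$ is $\operatorname{tr}(O^Td\Phi)$. Use $\partial_t\Phi=F(t)\Phi$, $\partial_s\Phi=-\Phi F(s)$ and Liouville's formula to obtain
$$2\partial_t\psi=\operatorname{tr}\big[D(t)(\Sigma_1-\delta I)\big]\ge\|L(t)(\Sigma_1-\delta I)^{1/2}\|_F^2,$$
$$-2\partial_s\psi=\operatorname{tr}\big[D(s)(\Sigma_2-\delta I)\big]\ge\|(\Sigma_2-\delta I)^{1/2}E(s)\|_F^2 .$$
Now $\Phi=(\Sigma_1-\delta I)^{1/2}O(\Sigma_2-\delta I)^{1/2}+\delta O$. With $l=\|L\|_F$ and $g=\|E\|_F$, this gives
$$\|L(t)\Phi E(s)\|_F\le2\sqrt{(\partial_t\psi)(-\partial_s\psi)}+l(t)\,\delta(t,s)\,g(s). \tag{3}$$

Both $\int_t^T(-\partial_s\psi)\,ds$ and $\int_0^s\partial_t\psi\,dt$ are at most $N-1$. By Cauchy-Schwarz and Fubini, the first term of (3) contributes to $\mathcal T\omega$ a function with squared norm at most
$$4(N-1)\int_0^T\!\!\int_t^T\partial_t\psi\;\omega(s)^2\,ds\,dt\le4(N-1)^2\|\omega\|_2^2 .$$

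The second term contributes $ly$, where $y(t)=\int_t^T\delta(t,s)g(s)\omega(s)\,ds$. Since $\operatorname{tr}D\ge l^2+g^2$,
$$\tfrac{d}{dt}y^2=(\operatorname{tr}D)y^2-2g\omega y\ge l^2y^2-\omega^2 .$$
Integrating and using $y(T)=0$ gives $\|ly\|_2\le\|\omega\|_2$. The two contributions add to $(2N-1)\|\omega\|_2$.

The last assertion follows by integrating $\partial_t\|\Phi(t,T)\|_F^2\ge\|L(t)\Phi(t,T)\|_F^2$. ∎

Now consider any linear system
$$\dot x=A(t)x+B(t)u,\qquad x(t)\in X(t)\subset\mathbb R^N,\quad u(t)\in U(t). \tag{4}$$
A trajectory on $[t,\infty)$ with measurable input is *admissible* if it meets these constraints. Let $\mathcal K(t)$ be the set of initial states of such trajectories.

**Theorem 1.** Let $A,B$ be continuous on $[0,\infty)$, and let $X(t),U(t)$ be bodies that vary continuously in the Hausdorff metric. There is a measurable, locally bounded matrix function
$$W(t)=\begin{bmatrix}Q&J^T\\ J&R\end{bmatrix}\succeq0$$
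such that, for all $0\le t\le s$,

(i) $\mathcal E(Q(t))\subset X(t)$ and $\mathcal E(R(t))\subset U(t)$;

(ii) $Q(s)-Q(t)\succeq\int_t^s\big(AQ+QA^T+BJ+J^TB^T\big)$;

(iii) $\mathcal K(t)\subset(2N-1)\,\mathcal E(Q(t))$.

For constant data, $W$ can be taken constant. If every $\mathcal K(t)$ has interior, then $Q\succ0$, and $u=JQ^{-1}x$ makes the tube $\mathcal E(Q(t))$ invariant with admissible inputs. In that case
$$\mathcal E(Q(t))\subset\mathcal K(t)\subset(2N-1)\,\mathcal E(Q(t))\qquad\text{for all }t\ge0 .$$

*Proof.* **Step 1: reduction to one test function.** Put
$$\Lambda_t=(X(t)^\circ\times\{0\})\cup(\{0\}\times U(t)^\circ),\qquad \gamma_t(W)=\max_{c\in\Lambda_t}c^TWc .$$
For $\rho>2N-1$, let $\mathcal W_\rho$ consist of the measurable $W\succeq0$ with $\gamma_t(W(t))\le\rho^2$ almost everywhere. These functions are uniformly bounded on bounded intervals. The set $\mathcal W_\rho$ is convex and weakly compact in $L^2_{\rm loc}$.

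We impose two families of closed convex conditions.

(C1) For each admissible trajectory starting at a time $t_0$, and each $t_1>t_0$: $Q(t)\succeq x(t)x(t)^T$ almost everywhere on $[t_0,t_1]$.

(C2) For each $C^1$ function $\Pi\succeq0$ with compact support in $(0,\infty)$:
$$\int\operatorname{tr}(H_\Pi W)\,dt\le0,\qquad H_\Pi:=\begin{bmatrix}\dot\Pi+A^T\Pi+\Pi A&\Pi B\\ B^T\Pi&0\end{bmatrix}.$$

By compactness, it suffices to meet any finite collection of these conditions in each $\mathcal W_\rho$. One $W$ then meets all of them with $\gamma_t(W)\le(2N-1)^2$.

Fix $\rho$ and finitely many conditions (C1), with trajectories $x_j$. We show that, subject to these, the integral in any single condition (C2) can be made smaller than any positive number. This is enough. If finitely many conditions (C2) could not hold together, separation from the nonpositive orthant would give a nonnegative combination of their test functions whose integral has a positive lower bound.

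Fix $\Pi$, and take $T$ beyond its support and beyond all the times $t_1$. For $\varepsilon>0$, put $\bar\Pi=\Pi+\varepsilon I$ and $H=H_{\bar\Pi}$ on $[0,T]$.

**Step 2: pointwise duality.** Fix $t$, and let $j$ range over the trajectories that have started. Define
$$\mathcal D_t=\{W\succeq0:\ Q\succeq x_j(t)x_j(t)^T\ \ \forall j\},$$
$$\pi_t(S)=\min\{\operatorname{tr}(SQ):\ Q\succeq0,\ Q\succeq x_j(t)x_j(t)^T\ \ \forall j\}\qquad(S\succ0).$$
Let $\varphi$ be the minimum of $\operatorname{tr}(HW)$ over $W\in\mathcal D_t$ with $\gamma_t(W)\le\rho^2$.

John's theorem, with $J=0$ and $R=0$, supplies a point of $\mathcal D_t$ with $\gamma_t\le N<\rho^2$. So Slater's condition holds. Lagrange duality and the minimax theorem [18] give $\omega\ge0$ and
$$Z=\operatorname{diag}(Z_1,Z_2)\in\omega^2\operatorname{conv}\{cc^T:c\in\Lambda_t\}$$
such that
$$\varphi=\inf_{W\in\mathcal D_t}\operatorname{tr}\big((H+Z)W\big)-\rho^2\omega^2 .$$
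The set $\mathcal D_t$ is stable under adding positive semidefinite matrices, so $H+Z\succeq0$. By the definition of the polar, $x^TZ_1x+u^TZ_2u\le\omega^2$ on $X(t)\times U(t)$.

Add a small positive multiple of $I$ to $Z$, and increase $\omega$ slightly. The Schur complement of $Z_2$ in $H+Z$,
$$S=\dot{\bar\Pi}+A^T\bar\Pi+\bar\Pi A+Z_1-\bar\Pi BZ_2^{-1}B^T\bar\Pi, \tag{5}$$
is then positive definite. For $K=-Z_2^{-1}B^T\bar\Pi$, the choice $J=KQ$, $R=KQK^T$ gives $\operatorname{tr}((H+Z)W)=\operatorname{tr}(SQ)$. The infimum above is therefore at most $\pi_t(S)$.

Perturb a minimizer for $\varphi$ to make it strictly feasible. We obtain $W,Z,\omega$ with
$$W\succ0,\qquad Q\succ x_jx_j^T,\qquad \gamma_t(W)<\rho^2,\qquad Z\succ0,\qquad S\succ0,$$
$$x^TZ_1x+u^TZ_2u<\omega^2\quad\text{on }X(t)\times U(t), \tag{6}$$
$$\operatorname{tr}(HW)<\pi_t(S)-\rho^2\omega^2+\varepsilon . \tag{7}$$

Divide $[0,T]$ at the starting times of the trajectories. On each closed piece, with its set of indices $j$ held fixed, $\pi_t(S)$ is lower semicontinuous in $(t,S)$, because its minimizers are locally bounded. The strict inequalities therefore persist at nearby times with the same $W,Z,\omega$. A finite cover gives piecewise constant choices on $[0,T]$. Set $W=0$ after $T$. Then $W\in\mathcal W_\rho$, and the chosen conditions (C1) hold.

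**Step 3: estimate of $\pi_t(S)$.** Let $C=\bar\Pi^{1/2}$. Along any of the trajectories, put $\xi=Cx$ and $w=(Z_1^{1/2}x,\ Z_2^{1/2}u)$. By (6), $\|w\|\le\omega$. Moreover $\dot\xi=F\xi+Ew$, where
$$F=\dot CC^{-1}+C(A+\bar\Pi^{-1}Z_1)C^{-1},\qquad E=C\begin{bmatrix}-\bar\Pi^{-1}Z_1^{1/2}&BZ_2^{-1/2}\end{bmatrix}.$$
Take $L=S^{1/2}C^{-1}$. By (5),
$$C(F+F^T)C=\dot{\bar\Pi}+A^T\bar\Pi+\bar\Pi A+2Z_1=C(L^TL+EE^T)C,$$
so Lemma 1 applies. Variation of constants gives
$$S(t)^{1/2}x_j(t)=L(t)\Phi(t,T)\xi_j(T)-\int_t^TL(t)\Phi(t,s)E(s)w_j(s)\,ds .$$
Since $\bar\Pi(T)=\varepsilon I$, we have $\|\xi_j(T)\|\le b\sqrt\varepsilon$, where $b=\max_{x\in X(T)}\|x\|$.

Thus $S^{1/2}x_j(t)=\int G\,\tilde w_j\,d\nu$ with $\|\tilde w_j\|\le1$. Here $\nu$ is Lebesgue measure on $[t,T)$ plus a unit mass at $T$. The matrix function $G$ does not depend on $j$, and
$$a(t):=\int\|G\|_F\,d\nu=(\mathcal T\omega)(t)+b\sqrt\varepsilon\,\|L(t)\Phi(t,T)\|_F .$$
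Cauchy-Schwarz gives
$$S^{1/2}x_jx_j^TS^{1/2}\preceq a(t)\int_{G\ne0}\frac{GG^T}{\|G\|_F}\,d\nu\qquad\text{for all }j .$$
The right side has trace $a(t)^2$. Hence $\pi_t(S)\le a(t)^2$.

By Lemma 1, $\|a\|_2\le(2N-1)\|\omega\|_2+b\sqrt{N\varepsilon}$. Because $\rho>2N-1$, it follows that
$$\|a\|_2^2\le\rho^2\|\omega\|_2^2+c_0\varepsilon,$$
where $c_0$ depends only on $N,b,\rho$. Integrating (7) yields $\int_0^T\operatorname{tr}(HW)\,dt\le(c_0+T)\varepsilon$. Finally, $H-H_\Pi=O(\varepsilon)$ on $[0,T]$, and $W$ is bounded independently of $\varepsilon$. Letting $\varepsilon\to0$ proves the claim of Step 1.

**Step 4: conclusion.** Divide the resulting $W$ by $(2N-1)^2$. Condition (C2) says that
$$Q(t)-\int_0^t(AQ+QA^T+BJ+J^TB^T)$$
has a positive semidefinite distributional derivative. So $Q$ has a right-continuous version satisfying (ii). Taking limits from the right gives (iii) and the state bound in (i) at every time. On the remaining null set, put $J=0$ and $R=0$.

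For constant data, take a limit point of $T^{-1}\int_0^TW\,dt$ as $T\to\infty$. Properties (i) and (iii) are convex, and (ii) survives because $Q$ is bounded.

If $\mathcal K(T)$ has interior, the input $u=0$ shows that the sets $\mathcal K(t)$, $t\le T$, contain a common ball. By (iii), $K=JQ^{-1}$ is then bounded on $[0,T]$. Since $KQK^T\preceq R$, the feedback is admissible on the tube. If $\Psi$ is the transition matrix of $A+BK$, then (ii) makes $\Psi(0,t)Q(t)\Psi(0,t)^T$ nondecreasing. This is invariance. ∎

*Remark 2:* Taking $A=0$ and $B=0$ gives a nested form of John's theorem. Every continuous increasing family of bodies $X(t)$ admits an *increasing* family of ellipsoids with $\mathcal E(t)\subset X(t)\subset(2N-1)\mathcal E(t)$. Taking $A$ constant and Hurwitz, with $B=0$, gives the impulse-response bound conjectured in [4].

Return now to (2), so that $N=2n$, and define
$$\rho_*=(4n-1)\,\chi\,\frac{1+\eta}{1-\eta},\qquad X=\{\|e\|\le\beta_1,\ \|\dot e\|\le\beta_2\},\qquad U=\Omega_\tau .$$

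**Lemma 2.** Under Assumptions 1 and 2, let $\rho>\rho_*$. There exist $\lambda>0$, a bounded continuous $K(t)$, and a Lipschitz $P(t)\succ0$ with $P$ and $P^{-1}$ bounded, such that

(a) $x^TPx\le1$ implies $x\in(1-\eta)X$ and $\|Kx\|\le(1-\eta)\tau_{\max}$;

(b) $\dot P+P(A+BK)+(A+BK)^TP\preceq-\lambda P$ almost everywhere;

(c) $x^TP(t)x<1$ for all $x\in\rho^{-1}\mathcal F(t)$ and all $t\ge0$.

*Proof.* Along a feasible motion of (1), $x\in(1+\eta)X$ and $\|u\|\le\chi(1+\eta)\tau_{\max}$. Therefore
$$\mathcal F(t)\subset\chi(1+\eta)\,\mathcal K(t). \tag{8}$$

Take $W$ from Theorem 1. It is bounded, so $W_h(t)=h^{-1}\int_t^{t+h}W$ is Lipschitz and satisfies (i). The matrices $A,B$ are uniformly continuous, and admissible trajectories have uniformly bounded speed. Hence, uniformly in $t$ as $h\to0$,
$$\dot Q_h\succeq AQ_h+Q_hA^T+BJ_h+J_h^TB^T-o(1)I,$$
$$Q_h(t)\succeq(4n-1)^{-2}yy^T-o(1)I\qquad(y\in\mathcal K(t)).$$

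The bounded gain $K_c=-M_0(A_0+[\,I\ \ I\,])$ makes $A_c=A+BK_c$ constant and Hurwitz. Solve $A_cQ_c+Q_cA_c^T=-cI$, and let $W_c$ have blocks $Q_c$, $J_c=K_cQ_c$ and $R_c=K_cQ_cK_c^T$. For small $c>0$, it satisfies (i).

Choose $\varepsilon>0$ with $(1-\varepsilon)\rho^2>\rho_*^2$, and put
$$\tilde W=(1-\eta)^2\big[(1-\varepsilon)W_h+\varepsilon W_c\big],\qquad P=\tilde Q^{-1},\qquad K=\tilde JP .$$
Property (a) follows from (i). For small $h$, the term $\varepsilon W_c$ absorbs both $o(1)$ errors. The differential inequality then holds with a uniform positive margin, which gives (b). By (8), every $x\in\rho^{-1}\mathcal F(t)$ satisfies $\tilde Q\succeq(1-\varepsilon)(\rho/\rho_*)^2xx^T$, which gives (c). ∎

### B. Input Constraint Satisfaction Using Saturated Adaptation

With $P,K$ from Lemma 2, define
$$\hat\tau=Y\hat\theta+M\big(\ddot q_d+A_0x+M_0^{-1}Kx\big),\qquad r=\frac{[\,0\ \ M^{-1}]\,Px}{1-x^TPx}.$$
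For any $k>0$ and $\Gamma\succ0$, the controller is
$$v=\hat\tau-kr,\qquad \tau=\frac{v}{\max\{1,\|v\|/\tau_{\max}\}},\qquad \dot{\hat\theta}=\Gamma Y^T(\tau-\hat\tau). \tag{9}$$
Away from saturation, this is the usual gradient update. During saturation it uses the correction actually delivered, in the spirit of [9].

Let $\tau^*=f+MM_0^{-1}Kx$, which is $\hat\tau$ evaluated at the true parameter. When $x^TPx<1$, Lemma 2(a) and Assumptions 1 and 2 give $(q,\dot q)\in\Omega_q$ and $\tau^*\in\Omega_\tau$. Since $\tau$ is the Euclidean projection of $v$ onto $\Omega_\tau$, we have $(\tau-v)^T(\tau-\tau^*)\le0$. Consequently,
$$k\,r^T(\tau-\tau^*)\le(\hat\tau-\tau)^T(\tau-\tau^*). \tag{10}$$

### C. State Constraint Satisfaction Using the BLF

The closed-loop error dynamics are
$$\dot x=(A+BK)x+\begin{bmatrix}0\\ M^{-1}\end{bmatrix}(\tau-\tau^*).$$
With $\tilde\theta=\hat\theta-\theta$, consider the logarithmic BLF [3]
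$$V=\frac k2\log\frac1{1-x^TPx}+\frac12\tilde\theta^T\Gamma^{-1}\tilde\theta .$$
Use Lemma 2(b), the identity $Y\tilde\theta=\hat\tau-\tau^*$, and (10). Almost everywhere,
$$\begin{aligned}\dot V&\le-\frac{k\lambda}2\,\frac{x^TPx}{1-x^TPx}+k\,r^T(\tau-\tau^*)+(\hat\tau-\tau^*)^T(\tau-\hat\tau)\\ &\le-\frac{k\lambda}2\,x^TPx-\|\tau-\hat\tau\|^2 .\end{aligned} \tag{11}$$

**Theorem 2.** Let (1) satisfy Properties 1–2 and Assumptions 1–2, and let $\rho>\rho_*$. Take any $\theta\in\Theta$, $t_0\ge0$ and $\hat\theta(t_0)$. Take any initial error with $x(t_0)^TP(t_0)x(t_0)<1$, in particular any $x(t_0)\in\rho^{-1}\mathcal F(t_0)$. Under (9), the solution exists on $[t_0,\infty)$ and the following hold.

(i) The plant state stays in $\Omega_q$.

(ii) The torque stays in $\Omega_\tau$.

(iii) The signals $x,\hat\theta,r,\hat\tau,v$ are bounded.

(iv) $e(t)\to0$ and $\dot e(t)\to0$.

*Proof.* (i) On $\{x^TP(t)x<1\}$, the closed loop is continuous in time and locally Lipschitz in its state. By (11), $V(t)\le V(t_0)$. Thus $\hat\theta$ is bounded and $1-x^TPx\ge\exp(-2V(t_0)/k)$, so the solution is global. By Lemma 2(a), $\|e\|<(1-\eta)\beta_1$ and $\|\dot e\|<(1-\eta)\beta_2$. Assumption 1 gives the claim.

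(ii) This follows from (9).

(iii) The signals $x$ and $\hat\theta$ are bounded, and the denominator of $r$ is bounded away from zero. All remaining coefficients are bounded on $\Omega_q$.

(iv) Integrating (11) gives $x\in L^2$. Since $\dot x$ is bounded, Barbalat's lemma [19] gives $x\to0$. ∎

For a time-varying model, the tube depends on future values of $A_0$ and $M_0$, and Theorem 1 proves existence without giving an algorithm. For a constant model, a semidefinite program suffices.

**Corollary 1.** In the setting of Theorem 2, let $A_0,M_0$ be constant. For $x_0\neq0$, let $\sigma^2$ be the least number for which some constant $W\succeq0$ satisfies
$$Q\succeq x_0x_0^T,\qquad AQ+QA^T+BJ+J^TB^T\preceq0,$$
$$Q_{11}\preceq\sigma^2\beta_1^2I,\qquad Q_{22}\preceq\sigma^2\beta_2^2I,\qquad R\preceq\sigma^2\tau_{\max}^2I,$$
where $Q_{11},Q_{22}$ are the position and velocity blocks.

- If $\sigma<1-\eta$, a controller (9) built from $W$ achieves (i)–(iv) from $x_0$.
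- If $\sigma>(4n-1)\chi(1+\eta)$, no policy meets the constraints from $x_0$ for any $\theta\in\Theta$.

*Proof.* In the first case, use $W/\sigma^2$ in the proof of Lemma 2, with $(1-\varepsilon)(1-\eta)^2>\sigma^2$. This gives (a), (b) and $x_0^TPx_0<1$. The second case follows from (8) and the constant version of Theorem 1. ∎

### D. Optimality of the Factor

The next proof places the widely separated poles of Feron's example [4] inside a mechanical system.

**Theorem 3.** For every $n\ge1$ and $0<\rho<4n-1$, there are a plant
$$M\ddot q+D_s\dot q+K_sq=\tau$$
with constant symmetric positive definite matrices, positive limits $\beta_1,\beta_2,\tau_{\max}$, and a state $x_0$, with the following properties for $q_d=0$.

(i) Assumptions 1–2 hold with $\eta=0$ and $\chi=1$. From $x_0$, zero torque meets the constraints and gives $x\to0$.

(ii) There is no family of ellipsoids $\mathcal E(Q(t))\subset\overline{\Omega}_q$, each containing $x_0/\rho$, such that for every $t$ each point of $\mathcal E(Q(t))$ can be steered into $\mathcal E(Q(t+1))$ in unit time with $\|\tau\|\le\tau_{\max}$.

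*Proof.* (i) Let $N=2n$ and $\ell,\varepsilon>0$. For $j=1,\dots,N$, set $z_j=\tanh(2j\ell)$ and $\lambda_j=-\log z_j$. Define $q=Cy$ by $q_1=\sum_iy_i$ and $q_i=\varepsilon y_i$ for $i\ge2$. Consider
$$\ddot y_i+(\lambda_{2i-1}+\lambda_{2i})\dot y_i+\lambda_{2i-1}\lambda_{2i}\,y_i=(C^T\tau)_i .$$
Multiplication by $C^{-T}$ gives a plant of the stated form. Let $\Theta$ be a single point, $M_0=M$ and $A_0=-M^{-1}[\,K_s\ \ D_s\,]$. Then $f=0$.

Free motions have the form $y_i=\xi_{2i-1}z_{2i-1}^t+\xi_{2i}z_{2i}^t$. Choose $x_0$ by $\xi_N=1$ and $\xi_j=2(-1)^{N-j}$ for $j<N$. With the convention $z_0^t=0$, summation by parts gives
$$q_1(t)=\sum_{j=1}^N(-1)^{N-j}\big(z_j^t-z_{j-1}^t\big).$$
The differences are nonnegative and sum to at most one, so $|q_1|\le1$. Also $|y_i|\le4$. Take $\beta_1=1+4\sqrt n\,\varepsilon$, and take $\beta_2$ larger than the peak speed of this motion.

(ii) Suppose such a family exists for every $\tau_{\max}=1/i$, $i\in\mathbb N$. Put $\Psi=\exp(A)$. The ellipsoids are uniformly bounded, so comparison of support functions gives
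$$\Psi Q(t)\Psi^T\preceq Q(t+1)+O(1/i)\,I$$
uniformly in $t$. Average over $t=0,\dots,i-1$ and let $i\to\infty$ along a subsequence. The limit satisfies
$$\Psi Q\Psi^T\preceq Q,\qquad x_0x_0^T\preceq\rho^2Q,\qquad c^TQc\le\beta_1^2,$$
where $c^Tx=q_1$.

For $|a|<1$,
$$(\Psi-aI)Q(\Psi-aI)^T-(I-a\Psi)Q(I-a\Psi)^T=(1-a^2)(\Psi Q\Psi^T-Q)\preceq0 .$$
With $a_p=\tanh((2p+1)\ell)$, the matrix
$$G=\prod_{p=1}^{N-1}(I-a_p\Psi)^{-1}(\Psi-a_pI)$$
therefore satisfies $GQG^T\preceq Q$. Hence $|c^TGx_0|\le\rho\beta_1$.

On mode $j$, the eigenvalue of $G$ is $\prod_p\tanh((2j-2p-1)\ell)$. It has the sign of $\xi_j$ and modulus at least $(\tanh\ell)^{N-1}$. Since $\sum_j|\xi_j|=2N-1$,
$$\rho\,(1+4\sqrt n\,\varepsilon)\ge(2N-1)(\tanh\ell)^{N-1}.$$
This is false for large $\ell$ and small $\varepsilon$. Thus (ii) holds for some $\tau_{\max}>0$. ∎

*Remark 3:* The obstruction applies to nonlinear, dynamic and adaptive feedback alike. The same argument, for $\dot\xi_j=-\lambda_j\xi_j$ with $X=\{|\sum_j\xi_j|\le1,\ \max_j|\xi_j|\le2\}$, shows that Theorem 1 is sharp for every $N$.

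## IV. Analytical Examples

Two exact examples take the place of simulations.

**Comparison with a filtered-error barrier.** Let $M=\operatorname{diag}(1,\mu)$ with no other forces. Take $q_d=0$, $\beta_1=\tau_{\max}=1$ and $\beta_2=2$. The state $q=0$, $\dot q=(1,0)$ is feasible, since full braking stops it at distance $1/2$. The state $q=0$, $\dot q=(0,v)$ is feasible only if $\mu v^2<2$.

A set defined through $\|e\|$, $\|\dot e\|$ and $\|\dot e+\alpha e\|$, as in [11], is unchanged when the joints are exchanged. If it lies in $\mathcal F$ and contains $\rho^{-1}\mathcal F$, then $\rho>\sqrt{\mu/2}$. Its loss is therefore unbounded as $\mu$ grows. Theorem 2 achieves any $\rho>7$ for every $\mu$.

**Need for a restriction on the nonlinearity.** Consider $\ddot q+q^3=\tau$ with $q_d=0$ and $\beta_1=\beta_2=1$. The set $\{\dot q^2/2+q^4/4\le1/8\}$ is feasible for every $\tau_{\max}$.

Suppose that a fixed fraction of this set lay in a constant controlled invariant ellipse within the constraints, for arbitrarily small $\tau_{\max}$. A limit of these ellipses would be nondegenerate and invariant under the free motion. All free orbits are periodic, so this limit would be an energy sublevel set. No such set is an ellipse. Constant ellipsoidal barriers therefore admit no dimension-only guarantee for unrestricted nonlinear plants.

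## V. Conclusion

For linear systems with continuous data, symmetric convex constraints and feasible sets with interior, the worst-case loss of an invariant ellipsoidal tube is exactly $2N-1$. It does not depend on time scales, conditioning or horizon. For uncertain E-L systems satisfying Assumptions 1 and 2, a saturated adaptive BLF controller achieves constrained asymptotic tracking from the feasible set shrunk by any factor above $(4n-1)\chi(1+\eta)/(1-\eta)$. Sharpness is proved for $\eta=0$ and $\chi=1$. The best dependence on $\eta$ and $\chi$, and the treatment of unknown forces that exceed the torque limit, are left open.
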